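# Uniform Posterior Approximation for Gaussian Structural Equation Models Under Weak Identification and at the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace approximations for structural equation models (SEMs) lose accuracy when identification is weak or a variance is near zero. We prove that neither condition prevents accurate deterministic inference at bounded cost. Fix a single-group linear Gaussian SEM and a prior from a class containing the usual defaults. For every sample size and every complete data set with a proper posterior, the evidence, marginal densities and tail probabilities can be computed from the sufficient statistics to relative error $\varepsilon$ in at most $C\log^C(e/\varepsilon)$ exact real operations. The constant $C$ depends on the model and prior, but not on the sample size or the data. The model may be unidentified or misspecified, and the posterior may have several modes or a mode on the boundary. The same construction gives exact posterior draws at bounded expected cost. By contrast, Gaussian mixtures in the usual coordinates can require at least of order $n^{1/4}$ components in a three-indicator factor model. We do not bound the growth of $C$ with the size of the model, and the scheme has not been implemented.

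## 1 Introduction

Consider independent observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ from a linear Gaussian SEM. Once the latent variables are integrated out, each observation is normal with mean and covariance

$$
\boldsymbol\mu=\boldsymbol\nu+\boldsymbol\Lambda(\mathbf I-\mathbf B)^{-1}\boldsymbol\alpha,\qquad
\boldsymbol\Sigma=\boldsymbol\Lambda(\mathbf I-\mathbf B)^{-1}\boldsymbol\Psi(\mathbf I-\mathbf B)^{-\top}\boldsymbol\Lambda^\top+\boldsymbol\Theta .
$$

The free intercepts, loadings, regression coefficients, variances and correlations form a vector $\vartheta\in\mathbb R^m$. With sample mean $\bar{\mathbf y}$ and sample covariance $\mathbf S$ (divisor $n$), the posterior is

$$
\pi(\vartheta\mid\mathbf y)\propto\pi(\vartheta)\,|\boldsymbol\Sigma|^{-n/2}
\exp\Big[-\frac n2\big\{\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S)+(\bar{\mathbf y}-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\bar{\mathbf y}-\boldsymbol\mu)\big\}\Big]. \tag{1}
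$$

Laplace's method (Tierney & Kadane, 1986) approximates integrals of (1) by a formula whose size does not grow with $n$. Jamil and Rue (2026), building on the integrated nested Laplace approximation (Rue et al., 2009), developed it into a fast procedure for SEMs. Their simulations identify two weaknesses. With a poorly measured factor, the largest error in a posterior mean was typically 1.63 posterior standard deviations, and only 36 of 100 Markov chain Monte Carlo (MCMC) reference fits were usable. With a variance near zero, a lower-tail probability of 6.6% under MCMC was approximated by 0.02%. These findings raise the question of whether any method can keep both its error and its cost bounded as the curvature of the posterior disappears.

Existing theory does not settle this. Skew corrections (Durante et al., 2024), adaptive quadrature (Bilodeau et al., 2024) and expansions of arbitrary order (Katsevich & Katsevich, 2026) assume a nondegenerate interior mode. Nonregular theory treats boundary modes (Bochkina & Green, 2014), singular models (Watanabe, 2009; Drton & Plummer, 2017) and stratified sets of minima (Ievlev, 2026), but it describes the limit $n\to\infty$ at a given degeneracy. Weak identification concerns data at an arbitrary small distance from one or more degeneracies, and it calls for a bound that is uniform in the data.

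This article proves such a bound. For each fixed SEM, we construct an expansion of (1) whose error at order $N$ is at most $e^{-N}$ and whose cost is polynomial in $N$, *for all sample sizes and all data simultaneously* (Theorem 3.4). Marginal densities and tail probabilities follow with uniform relative accuracy (Corollary 4.1), and exact draws follow at bounded expected cost (Corollary 4.2).

The scope is a single group with complete data, a proper posterior, and a prior of the form given in Section 2.3. Equality constraints and nonrecursive paths are allowed. Nothing is assumed about the Hessian, the modes or the distribution that generated the data. Costs are counted in exact real arithmetic, with constants that depend on the model.

Section 2 collects the tools, Section 3 constructs the approximation, and Section 4 derives its consequences. Section 5 discusses related work and limitations, and Section 6 concludes. Proofs are in the appendices.

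## 2 Preliminaries

### 2.1 Semialgebraic Functions and Cost

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is, and it is *Nash* if it is also real analytic. We use two standard results (Bochnak et al., 1998).

The first is cylindrical decomposition. A semialgebraic set of points $(v,z)$, with $z$ scalar, can be partitioned into finitely many graphs $\{z=a(v)\}$ and bands $\{a(v)<z<b(v)\}$ over semialgebraic bases. The bounds are Nash or infinite. The partition can be chosen to refine any given finite semialgebraic partition, and to make finitely many given semialgebraic functions Nash and of constant sign on each piece.

The second is the Artin–Mazur theorem, by which a Nash function on a connected open set is a coordinate of a nonsingular solution branch of a polynomial system.

An *operation* is an arithmetic operation, a comparison, an exponential, a logarithm, or the extraction of the real roots of a univariate polynomial of bounded degree. All are exact, and an algorithm may use finitely many constants determined by the model. A fixed semialgebraic function can be evaluated in boundedly many operations. By the Artin–Mazur theorem and Newton iteration on power series, the Taylor coefficients of a fixed Nash function up to degree $\ell$, at any point, take a number of operations polynomial in $\ell$.

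### 2.2 The Preparation Theorem

The following result is due to Parusiński (1994) and Lion and Rolin (1997) for subanalytic functions. The semialgebraic form is the case of algebraic power series in Miller (2006).

**Theorem 2.1 (Preparation).** *The domain of a semialgebraic function $f(v,z)$ has a finite partition into graphs and bands such that, on each band,*

$$
f=c(v)\,|z-\tau(v)|^{r}\,U(h_1,\dots,h_e),\qquad h_i=c_i(v)\,|z-\tau(v)|^{r_i}.
$$

*Here $r$ and $r_i$ are rational, $c$, $c_i$ and $\tau$ are semialgebraic, and $z\ne\tau(v)$ on the band. The map $h$ is bounded, and $U$ is a positive Nash function on a neighbourhood of the closure of its range.*

### 2.3 The Class of Posteriors

Let an input $s$ range over a semialgebraic set $\mathcal S$, and let $X\subset\mathcal S\times\mathbb R^m$ be semialgebraic with sections $X_s$. An *algebraic-exponential family* consists of unnormalised densities

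$$
w_s(\vartheta)=e^{-A(s,\vartheta)}\,\Delta(s,\vartheta)^{-\kappa(s)}\prod_i g_i(s,\vartheta)^{r_i},\qquad \vartheta\in X_s. \tag{2}
$$

The functions $A\ge0$, $\Delta>0$, $\kappa>0$ and $g_i>0$ are semialgebraic, and the finitely many $r_i$ are fixed real numbers. Write $Z(s)=\int_{X_s}w_s$.

We consider priors proportional to $e^{-G}\prod_i g_i^{r_i}$, with $G\ge0$ semialgebraic, on a semialgebraic set where $\mathbf I-\mathbf B$ is invertible and $\boldsymbol\Sigma\succ0$. These include normal and Student-$t$ priors on coefficients, gamma and inverse-gamma priors on variances or standard deviations, beta priors on correlations, and Wishart and inverse-Wishart priors. Any of them may be truncated to the admissible region. In particular, both prior specifications of Jamil and Rue (2026) are included.

With such a prior, (1) has the form (2). Take $s=(n,\bar{\mathbf y},\mathbf S)$, $\Delta=|\boldsymbol\Sigma|$ and $\kappa=n/2$, and let $A$ be $G$ minus the exponent in (1). The sample size is thus one real coordinate of $s$. The posterior is proper whenever the prior is proper and $\mathbf S\succ0$, since the likelihood is then bounded.

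Below, $c$ and $C$ denote positive constants that depend only on the family and may change between occurrences. They never depend on $s$.

## 3 Posterior Approximation

The construction has four steps. Two auxiliary variables first absorb the factors of (2) that can become arbitrarily sharp. Algebraic changes of variables then simplify the remaining factors. A tail inequality identifies the region that carries the mass. Finally, the density on that region is expanded in functions with elementary integrals.

### 3.1 Auxiliary Variables

We have $e^{-A}=\int_A^\infty e^{-t}dt$ and $\Delta^{-\kappa}=\kappa\int_\Delta^\infty t^{-\kappa-1}dt$. Hence $w_s$ is the $\vartheta$-marginal of

$$
\kappa\,z_1^{-\kappa-1}e^{-z_2}\prod_i g_i^{r_i}
\quad\text{on}\quad
Y_s=\{z=(z_1,z_2,\vartheta):\vartheta\in X_s,\ z_1>\Delta,\ z_2>A\}. \tag{3}
$$

This augmentation is familiar from slice sampling (Damien et al., 1999). It moves all the ridges and modes of the likelihood into the shape of the semialgebraic set $Y_s$. Put $k=m+2$.

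### 3.2 Algebraic Charts

A *cell* is a set

$$
\{(s,z): s\in\mathcal S',\ a_j(s,z_1,\dots,z_{j-1})<z_j<b_j(s,z_1,\dots,z_{j-1}),\ j=1,\dots,k\},
$$

where $\mathcal S'$ is semialgebraic. The bounds are semialgebraic and analytic in $z$, except that one bound in each pair may be identically infinite. The *chart* of the cell maps $u\in\mathbb R^k$ onto its section at $s$, one coordinate at a time, by

$$
z_j=\frac{a_j+b_je^{u_j}}{1+e^{u_j}},\qquad z_j=a_j+e^{u_j},\qquad\text{or}\qquad z_j=b_j-e^{u_j}. \tag{4}
$$

The three cases correspond to finite bounds, $b_j=\infty$ and $a_j=-\infty$.

A *monomial* is a function $c(s)e^{\alpha^\top u}$ with $\alpha\in\mathbb Q^k$ fixed and $c>0$ semialgebraic. A *sector* is a subset of $\mathcal S'\times\mathbb R^k$ defined by finitely many strict or weak inequalities between monomials. For fixed $s$, it is a polyhedron in $u$.

A function $f(s,u)$ is *toric* if its domain has a finite partition into sectors, on each of which either $f=0$ or

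$$
f=\pm f^\flat\,U(\psi_1,\dots,\psi_e). \tag{5}
$$

Here $f^\flat$ is a monomial, the $\psi_i$ are monomials bounded on the sector, and $U$ is positive and Nash near the closure of the range of $\psi$. We set $f^\flat=0$ where $f=0$. That closure is compact, so $cf^\flat\le|f|\le Cf^\flat$ for all $s$.

**Lemma 3.1 (Toric Atlas).** *Let $Y\subset\mathcal S\times\mathbb R^k$ be semialgebraic, and let a finite list of semialgebraic functions on $Y$ be given. There are finitely many disjoint cells in $Y$, covering every $Y_s$ up to a null set, with the following properties.*

1. *In each chart, every listed function and every finite width $b_j-a_j$ is toric, analytic in $u$, and of constant sign, possibly zero.*
2. *Once $a_j$ and $b_j$ have been chosen, finitely many semialgebraic functions of $(s,z_1,\dots,z_{j-1})$ may be added to the list. They may depend on these bounds, and they become toric as functions of $(s,u_1,\dots,u_{j-1})$.*
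3. *For each of these functions that is not zero, $\log|f|$ is Lipschitz in $u$, with a constant independent of $s$.*

The lemma is a variant of known monomialisation results (Section 5.2). We apply it to the set in (3), listing the $g_i$.

Fix one cell, and write $a=a_2$ and $b=b_2$ for the bounds on $z_2$. The lower bound is finite because $z_2>0$. Define

$$
W_0=(\kappa+1)\log z_1+a,\quad D_0=z_2-a,\qquad
W_1=(\kappa+1)\log z_1+b,\quad D_1=b-z_2 .
$$

When $b=\infty$, all quantities involving $b$ are omitted. Using property 2, add $z_1$, $a$, $b$ and $\partial W_i/\partial z_1$ to the list. This is legitimate because the derivatives are semialgebraic, although the $W_i$ are not.

In the chart, the density (3) becomes

$$
p(u)=J(u)\,e^{-W_0(u_1)-D_0(u)}=J(u)\,e^{-W_1(u_1)+D_1(u)}, \tag{6}
$$

where $J$ is $\kappa\prod_i g_i^{r_i}$ times the Jacobian. By (4), $J$ is a product of fixed real powers of positive toric functions, and $\log J$ is uniformly Lipschitz. Each $W_i$ is monotone in $u_1$. The gaps $D_i$ and the slopes $\Gamma_i=|dW_i/du_1|$ are toric.

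### 3.3 Uniform Tail Control

Laplace's method discards the region where a quadratic form is large. Here the quadratic form is replaced by

$$
E(u)=\min\{\Gamma_0+D_0,\ \Gamma_1+D_1\}.
$$

**Lemma 3.2 (Tail Inequality).** *In every chart, and for every $s$,*

$$
\int_{\mathbb R^k}e^{cE(u)}p(u)\,du\le C\int_{\mathbb R^k}p(u)\,du .
$$

This inequality is what removes all dependence on $n$ and the data. Its proof moves each point, by a volume-preserving map, to a point whose density is larger by a factor of order $e^{cE}$. It requires neither a mode nor a lower bound on the evidence.

For $M\ge1$, let $\mathcal K(M)$ be the set, across all charts, on which $\max(\Gamma_i^\flat,D_i^\flat)\le M$ for at least one $i$. It is a union of boundedly many polyhedra. Outside it $E\ge cM$, so Markov's inequality gives

$$
\int_{\mathcal K(M)^c}p\le Ce^{-cM}Z(s), \tag{7}
$$

where the integral is summed over charts.

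### 3.4 Expansion in Exponentials

For a power series $Q(\xi)=\sum_\beta q_\beta\xi^\beta$, put $\|Q\|=\sum_\beta2^{|\beta|}|q_\beta|$. This norm is submultiplicative. When all $|\xi_i|\le1$, dropping the terms of degree above $\ell$ changes the value by at most $2^{-\ell}\|Q\|$.

**Lemma 3.3 (Local Expansion).** *The set $\mathcal K(M)$ can be partitioned into at most $C$ polyhedra, each with at most $C$ facets. On each there are at most $C$ variables $\xi_i=c_ie^{\alpha_i^\top u}+c_i'$, with values in $[-1,1]$ and with $\alpha_i$ in a fixed finite subset of $\mathbb Q^k$, such that the following holds. For every integer $\ell\ge1$, at most $C\ell^C$ operations produce an affine function $\lambda$ and a polynomial $Q$ with*

$$
|\log p(u)-\lambda(u)-Q(\xi)|\le CM2^{-\ell},\qquad \|Q\|\le CM .
$$

The polyhedra can be arbitrarily long, so any error in the slope of $\lambda$ would destroy uniformity. The proof obtains that slope exactly, as a residue. Exponentiating and truncating then gives the main result.

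**Theorem 3.4 (Uniform Expansion).** *For every algebraic-exponential family there is a constant $C$ with the following property. For every $s$ with $Z(s)<\infty$ and every integer $N\ge1$, a deterministic algorithm uses at most $CN^C$ operations to produce*

- *at most $C$ polyhedra $P_j\subset\mathbb R^{m+2}$;*
- *maps $\varphi_j:P_j\to X_s$, taken from a fixed finite list of semialgebraic functions of $(s,e^{u_1},\dots,e^{u_{m+2}})$;*
- *exponential sums $q_j(u)=\sum_l c_{jl}\exp(\beta_{jl}^\top u)$, positive on $P_j$, with at most $CN^{m+2}$ terms.*

*The measure $\tilde w_s(F)=\sum_j\int_{P_j}\mathbf 1\{\varphi_j(u)\in F\}\,q_j(u)\,du$ satisfies*

$$
\int|\tilde w_s-w_s|\le e^{-N}Z(s).
$$

*The algorithm also returns the total mass $\tilde Z(s)$ of $\tilde w_s$, so that $|\tilde Z(s)-Z(s)|\le e^{-N}Z(s)$.*

The sample size and the data determine which charts are used, where the polyhedra lie, and the values of the coefficients and exponents. They have no effect on the bound for the number of terms.

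## 4 Accuracy and Efficiency

### 4.1 Posterior Summaries

Fixing a coordinate, or restricting to a semialgebraic event, turns (2) into another family of the same kind. Theorem 3.4 therefore applies to both the numerator and the denominator of a posterior summary.

**Corollary 4.1 (Uniform Relative Accuracy).** *Fix a single-group linear Gaussian SEM, a prior as in Section 2.3, a semialgebraic quantity $g(\vartheta)$ and an exponent $r>0$. There is a constant $C$ such that, for every $n$, every $(\bar{\mathbf y},\mathbf S)$ giving a proper posterior, and every $\varepsilon\in(0,1)$, each of the following can be computed deterministically to relative error $\varepsilon$ in at most $C\log^C(e/\varepsilon)$ operations:*

1. *the evidence;*
2. *the marginal density $\pi(\vartheta_j=t\mid\mathbf y)$, at any $t$ where its defining integral is finite;*
3. *the probability $\Pr(t_1<g<t_2\mid\mathbf y)$, for any $-\infty\le t_1<t_2\le\infty$;*
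4. *the moment $\operatorname E(|g|^r\mid\mathbf y)$, when finite.*

*At the same cost, $\tilde w_s/\tilde Z(s)$ approximates the joint posterior within $\varepsilon$ in total variation.*

Indirect effects, implied covariances and standardised coefficients are all semialgebraic. Because the error is relative, item 3 covers the lower tail of a variance however small that tail is. A subject's factor scores are also covered when their conditional covariance is nonsingular, since multiplying (1) by their Gaussian conditional density preserves the form (2).

### 4.2 Exact Sampling

Jamil and Rue (2026) obtain joint draws from a Gaussian copula. The charts above allow draws from the posterior itself. We now count the generation of a uniform random number as one operation.

**Corollary 4.2 (Exact Draws).** *For every algebraic-exponential family, there is an algorithm that returns an exact draw from $w_s/Z(s)$ in at most $C$ operations on average, for every $s$ with $0<Z(s)<\infty$.*

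### 4.3 Comparison With Gaussian Mixtures

One might hope to obtain uniformity more simply, by mixing a few Gaussian or skewed approximations in the usual working coordinates. This already fails in a small, generically identified model.

Take one factor with three centred indicators, loadings $(1,\lambda_2,\lambda_3)$, factor variance $\Psi$ and residual variances $\theta_1,\theta_2,\theta_3$. Give the free loadings independent normal priors, and the standard deviations independent exponential priors. Let

$$
\mathbf S_0=\begin{pmatrix}2&1&0\\1&2&0\\0&0&2\end{pmatrix}.
$$

Sample covariances at distance $O(n^{-1/2})$ from $\mathbf S_0$ arise when the third indicator is weak.

**Proposition 4.3 (Cost of Gaussian Mixtures).** *For each $b>0$ there are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $\|\mathbf S-\mathbf S_0\|\le b/\sqrt n$. Use the loadings and log-variances as coordinates. Every mixture of at most $cn^{1/4}$ densities, each bounded by twice a Gaussian density, is at total variation distance at least $c$ from the posterior.*

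The bound covers Gaussian and multivariate skew-normal components, however they are fitted. For the same posteriors, Theorem 3.4 attains any fixed accuracy with a bounded number of terms.

## 5 Discussion

### 5.1 Contrast With Laplace and Singular Asymptotics

Classical uniform expansions handle specified transitions, such as two merging saddle points (Chester et al., 1957) or a stationary point approaching a singular endpoint (Bleistein, 1966). Theorem 3.4 handles all the transitions that occur in a given SEM without classifying them.

Watanabe (2009) resolves the singularities at a fixed true distribution, and obtains coefficients of $\log n$ and $\log\log n$ that change discontinuously with that distribution. Here the data and the sample size are variables in the decomposition. For fixed $N$, the result is one finite, piecewise formula in algebraic functions, exponentials and logarithms. It gives the evidence within a factor $1\pm e^{-N}$ at singular points, at regular points, and everywhere between them.

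### 5.2 Contrast With Algebraic Integration

The use of preparation to study parametric integrals goes back to Lion and Rolin; see Comte et al. (2000) and Cluckers and Miller (2011). Binyamini and Novikov (2019) developed uniform monomialisation and Laurent expansions on cells, and our use of annuli follows that idea. Sector decomposition (Binoth & Heinrich, 2000) is a computational relative. Lairez et al. (2019) compute the volume of a given compact semialgebraic set to high precision.

We claim little novelty for Lemma 3.1. However, the density (2) is not a globally subanalytic family, since it contains an unrestricted exponential and an unbounded exponent $\kappa$. The new steps are Lemmas 3.2 and 3.3, which control these two factors relative to the unknown integral. We know of no earlier result giving relative accuracy for general SEM posteriors at a cost independent of both $n$ and the data.

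### 5.3 Limitations

The constants depend on the model, and a generic algebraic decomposition would be impractical for dozens of parameters. Exact arithmetic also ignores cancellation in the exponential sums. We make no claim about floating-point stability or about the frequentist coverage of credible intervals.

Rapid growth with the model is to be expected, because approximating the evidence within a factor of two is NP-hard when the model is part of the input. To see this, take integers $a_1,\dots,a_m$. Degenerate latent variables and equality constraints give an SEM with $\boldsymbol\Sigma=\mathbf I$ and $\boldsymbol\mu=(\vartheta_1^2,\dots,\vartheta_m^2,a^\top\vartheta)$. With $\bar{\mathbf y}=(1,\dots,1,0)$ and standard normal priors, the evidence is a known multiple of

$$
\operatorname E e^{-nH/2},\qquad H=\sum_i(\vartheta_i^2-1)^2+(a^\top\vartheta)^2 .
$$

Put $b=1+|a|^2$. If no sign vector is orthogonal to $a$, comparing $\vartheta$ with its sign vector gives $H\ge1/b$, so the expectation is at most $e^{-n/(2b)}$. Otherwise, a cube of half-side $\delta=(nbm)^{-1/2}$ about such a vector contributes at least $e^{-5}(\delta/10)^m$. Take $n=(C_0bm)^2$, written in binary, with $C_0$ a large absolute integer. The two bounds then differ by more than a factor of four, which decides the partition problem.

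### 5.4 Further Improvements

Several groups, or several missing-data patterns, introduce several determinants with independently varying exponents. Lemma 3.2 handles only one, and uniformity over all group sizes remains open. On the practical side, it would be useful to construct charts only for the few weak or near-boundary parameters, and to apply Laplace's method to the rest.

## 6 Conclusion

For a fixed single-group Gaussian SEM with complete data and a standard prior, weak identification and near-zero variances do not make the cost of accurate inference diverge. A convergent expansion gives uniform relative accuracy for every proper posterior, with an exact operation count that is independent of the sample size and the data. Making its constants small enough for routine use is the main remaining problem.

## A Proof of Lemma 3.1 (Toric Atlas)

Partitions into sectors have common refinements. Toric functions therefore have three closure properties.

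(i) Products of toric functions, and rational powers of positive ones, are toric. This follows directly from (5).

(ii) Sums of nonnegative toric functions are toric. Where both terms are nonzero, split the sector according to whether $f_1^\flat\ge f_2^\flat$. On the part where this holds,

$$
f_1+f_2=f_1^\flat\{U_1+(f_2^\flat/f_1^\flat)U_2\}.
$$

The ratio is a monomial with values in $(0,1]$, so the expression has the form (5). The other part is symmetric.

(iii) If $h_1,\dots,h_e$ are bounded and toric, and $U$ is positive and Nash near the closure of their joint range, then $U(h)$ is toric. Indeed, each nonzero $h_i$ equals $\pm h_i^\flat U_i(\psi)$ with $h_i^\flat$ bounded. Thus $U(h)$ is a function of the bounded monomials $(h^\flat,\psi)$. By continuity, this function is positive and Nash near the closure of their range.

We now use induction on $k$. For $k=0$, partition the set of inputs by the signs of the listed functions. Each function is then zero or, up to sign, a monomial.

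For $k\ge1$, put $v=(s,z_1,\dots,z_{k-1})$ and apply Theorem 2.1 to each listed function. Take a cylindrical decomposition of $Y$ that refines the resulting partitions, and on which the listed functions and $z_k$ are Nash and of constant sign. Discard the graphs, whose sections are null. Each band $a(v)<z_k<b(v)$ has at least one finite bound, since $z_k$ has constant sign.

Split the base of each band so that every centre $\tau$ satisfies $\tau\le a$ throughout or $\tau\ge b$ throughout. When both bounds are finite, (4) gives, respectively,

$$
|z_k-\tau|=(a-\tau)+\frac{(b-a)e^{u_k}}{1+e^{u_k}},\qquad
|z_k-\tau|=(\tau-b)+\frac{b-a}{1+e^{u_k}} .
$$

When one bound is infinite, the last summand is replaced by $e^{u_k}$. In every case both summands are nonnegative.

Apply the induction hypothesis to the base. List the coefficients $c$ and $c_i$, the finite functions among $b-a$, $a-\tau$ and $\tau-b$, and any further functions required under property 2. A band over a null subset of the base is null, so the covering property is preserved. By (i) and (ii), each $|z_k-\tau|$ is toric. By (i) and (iii), so is each listed function. This proves properties 1 and 2.

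On a sector, the gradient in $u$ of the logarithm of the absolute value of (5) is

$$
\alpha+\sum_i\psi_i\,\partial_i\log U(\psi)\,\alpha_i,
$$

where $\alpha$ and $\alpha_i$ are the exponents of $f^\flat$ and $\psi_i$. By compactness, it is bounded independently of $s$. The sectors divide any segment in $u$ into finitely many subintervals, and $\log|f|$ is continuous along the segment. Property 3 follows. ∎

## B Proof of Lemma 3.2 (Tail Inequality)

Put $\omega(u_1)=b-a$ when $b$ is finite. Let $L\ge1$ be a Lipschitz constant, for the $\ell^1$ norm, of $\log J$, of $\log\omega$, and of $\log\Gamma_i$ for each nonzero $\Gamma_i$. Let $\sigma_i\in\{-1,0,1\}$ be the constant sign of $dW_i/du_1$. Integrating over one unit in the descending direction gives

$$
W_i(u_1-\sigma_i)\le W_i(u_1)-e^{-L}\Gamma_i(u_1). \tag{8}
$$

We cover $\mathbb R^k$ by at most three regions. For each, we find a volume-preserving bijection $T$ of $\mathbb R^k$ such that

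$$
p(Tu)\ge C^{-1}\exp\{e^{-L}E(u)\}\,p(u) \tag{9}
$$

on that region. Integrating (9) over the regions proves the lemma. Only $u_1$ and $u_2$ are moved, so we omit the other coordinates.

If $b=\infty$, then $D_0=e^{u_2}$. The map $T(u)=(u_1-\sigma_0,u_2-1)$ at least halves $D_0$ and changes $J$ by a bounded factor. With (6) and (8), this gives (9) everywhere.

If $b<\infty$, then

$$
D_0=\frac{\omega e^{u_2}}{1+e^{u_2}},\qquad D_1=\frac{\omega}{1+e^{u_2}} .
$$

*Region 1: $u_2\le0$.* Take $T(u)=(u_1-\sigma_0,\,u_2-L-2)$. Since $D_0(u)\ge\omega e^{u_2}/2$,

$$
D_0(Tu)\le e^L\omega\,e^{u_2-L-2}\le D_0(u)/2 .
$$

Again $J$ changes by a bounded factor, and (9) follows from (8).

*Region 2: $0<u_2<\log\omega$.* Take the shear $T(u)=(u_1-\sigma_0,\,u_2-2\log\omega(u_1))$. Then

$$
D_0(Tu)\le e^Le^{u_2}/\omega\le e^L,\qquad J(Tu)\ge e^{-L}\omega^{-2L}J(u).
$$

In this region $D_0(u)\ge\omega/2$, so $\omega^{2L}\le Ce^{D_0(u)/2}$. Together with (8), this yields

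$$
p(Tu)\ge C^{-1}\exp\{e^{-L}\Gamma_0+D_0/2\}\,p(u),
$$

which implies (9).

*Region 3: $u_2\ge\max(0,\log\omega)$.* Here $D_1\le1$, so $E\le\Gamma_1+1$. Take $T(u)=(u_1-\sigma_1,u_2)$ and use the second expression in (6). Since $D_1(Tu)\ge0$, inequality (8) gives

$$
p(Tu)\ge e^{-L-1}\exp\{e^{-L}\Gamma_1\}\,p(u),
$$

which again implies (9). ∎

## C Proof of Lemma 3.3 (Local Expansion)

Choose a partition into sectors in $(s,u_1)$ on which $z_1$, $a$, $b$ and the $\Gamma_i$ have the form (5). We take $\Gamma_i^\flat$ from these representations. Refine the partition in $(s,u)$ so that the $D_i$ and the factors of $J$ also have the form (5).

Split $\mathcal K(M)$ into boundedly many polyhedra, each lying in one sector and satisfying $\Gamma_i^\flat\le M$ and $D_i^\flat\le M$ for one fixed $i$. Dropping that subscript,

$$
\log p=\log J\mp D-W .
$$

We expand these terms separately, intersect the resulting partitions, and add the expansions.

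**The terms $\log J$ and $D$.** The function $\log J$ is affine in $u$ plus a fixed linear combination of functions $\log U(\psi)$. Also $D=M\xi_0U(\psi)$, where $\xi_0=D^\flat/M\in(0,1]$.

Cover the compact closure of the range of $\psi$ by finitely many cubes of half-side $\rho$. For a small fixed $\rho$, every $U$ and $\log U$ is holomorphic and bounded on the polydisc of radius $4\rho$ about each centre $\psi^*$. Restricting $\psi$ to a cube imposes linear inequalities on $u$.

In the variables $\xi=(\psi-\psi^*)/\rho$, Cauchy's estimates bound the Taylor coefficients by $C4^{-|\beta|}$. The nonaffine part of $\log J\mp D$ is therefore a power series of norm at most $CM$. Truncating it at degree $\ell$ gives the required approximation.

**The term $W$.** There is nothing to prove if $\Gamma=0$. Otherwise, write $t=u_1$. Let $I$ be the interval on which $\Gamma^\flat\le M$ within the relevant sector in $(s,t)$. Its endpoints $t_-$ and $t_+$ may be infinite. On $I$,

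$$
W=(\kappa+1)\{\log z_1^\flat+\log U_1(\psi)\}+f^\flat U_2(\psi),\qquad
W'=\pm\Gamma^\flat U_3(\psi). \tag{10}
$$

Here $f$ is $a$ or $b$, and the $\psi_i=c_i(s)e^{\alpha_it}$ are uniformly bounded. Let $d$ be a common denominator for all the exponents of $e^t$ in (10). Let $\gamma$ be $\kappa+1$ times the exponent of $z_1^\flat$. This number is known exactly.

*The interior of $I$.* Fix a large constant $R$ and put $v_\pm=t_\pm\mp(R+d\log4)$. Suppose that $v_-<v_+$, and consider the complex strip

$$
t_-+R<\operatorname{Re}t<t_+-R .
$$

Each $\psi_i$ is bounded on $I$, so those with $\alpha_i\ne0$ have modulus at most $Ce^{-R/d}$ on the strip. Let $\psi^0$ be obtained from $\psi$ by setting these entries to zero.

For $R$ sufficiently large, independently of $s$, the functions $\log U_1$, $U_2$ and $U_3$ are holomorphic and bounded on a polydisc of fixed radius about $\psi^0$, and $\psi(t)$ stays within a quarter of that radius. Hence (10) extends $W-\gamma t$ and $W'$ to single-valued holomorphic functions of $\zeta=e^{t/d}$ on an annulus. By the identity theorem, the extensions still satisfy

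$$
W'=\gamma+\frac{\zeta}{d}\,\frac{\partial}{\partial\zeta}(W-\gamma t).
$$

The constant Laurent coefficient of $W'$ is therefore exactly $\gamma$. Moreover, $|\Gamma^\flat(t)|=\Gamma^\flat(\operatorname{Re}t)\le M$, so $|W'|\le CM$ on the annulus.

On $[v_-,v_+]$, use the variables

$$
\xi_+=e^{(t-v_+)/d},\qquad \xi_-=e^{(v_--t)/d},
$$

omitting either one if its endpoint is infinite. Suppose that $h=\sum_jh_j\zeta^j$ is bounded by $H$ on the annulus. Cauchy's estimates give $|h_j|e^{jv_+/d}\le4^{-j}H$ for $j>0$, and $|h_j|e^{jv_-/d}\le4^{-|j|}H$ for $j<0$. The coefficients on the side of an infinite endpoint vanish. Thus the antiderivative of $h-h_0$ with respect to $t$ is a power series in $\xi_\pm$, with

$$
\Big\|\sum_{j\ne0}\frac dj\,h_j\zeta^j\Big\|\le2dH. \tag{11}
$$

In (10), replace $U_3$ by its Taylor polynomial of degree $\ell$ about $\psi^0$. This gives a Laurent polynomial $h$ with $|h-W'|\le CM2^{-\ell}$ on the annulus. Approximate $W$ by $\gamma t$ plus the antiderivative of $h-h_0$, and choose the additive constant to match $W$ at one point of $[v_-,v_+]$.

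Applying (11) to $h$ bounds the norm of the polynomial part by $CM$. Applying it to $h-W'$ bounds the error by $CM2^{-\ell}$ on all of $[v_-,v_+]$, whatever its length.

*The remainder of $I$.* What is left has bounded total length, including when $v_-\ge v_+$. About any $t_0\in I$, the second formula in (10) is holomorphic and bounded by $CM$ on a disc of fixed radius.

For a small fixed $\rho'$, it follows that $W-W(t_0)$ extends to a holomorphic function of $\xi=(e^{t-t_0}-1)/\rho'$, bounded by $CM$ on $|\xi|\le4$. Its Taylor series has norm at most $CM$, and we truncate it at degree $\ell$. Boundedly many intervals on which $|\xi|\le1$ cover the remainder.

**Cost.** The partitions and affine terms require boundedly many evaluations of semialgebraic functions, logarithms and exponentials. The polynomials require Taylor coefficients of fixed Nash functions, and arithmetic on series of degree $O(\ell)$ in boundedly many variables. The total is at most $C\ell^C$ operations. ∎

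## D Proof of Theorem 3.4 (Uniform Expansion) and Corollary 4.1

Choose $M=C_1N$, with $C_1$ large enough that the right side of (7) is at most $e^{-N}Z(s)/2$. Apply Lemma 3.3 with $\ell$ a sufficiently large multiple of $N$. On each polyhedron,

$$
|\log p-\lambda-Q|\le e^{-N}/10,\qquad \|Q\|\le CN .
$$

Submultiplicativity gives $\|e^Q\|\le e^{CN}$, while $e^Q\ge e^{-CN}$ pointwise. The Taylor polynomial $R(\xi)$ of $e^Q$ of degree $\ell'$ therefore has relative error at most $e^{2CN}2^{-\ell'}$. Taking $\ell'$ to be a sufficiently large multiple of $N$, the function $q=e^\lambda R(\xi)$ satisfies

$$
|q/p-1|\le e^{-N}/2 .
$$

In particular, $q$ is positive. Adding the discarded mass shows that the total $L^1$ error in the charts is at most $e^{-N}Z(s)$. Let $\varphi_j$ be the chart followed by projection onto $\vartheta$. Taking image measures cannot increase the $L^1$ error, and the image of $p$ is $w_s$.

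Expanding $R(\xi)$ gives terms $e^{\lambda(u)+\alpha^\top u}$, with $\alpha$ in a fixed rational lattice and $|\alpha|\le CN$. There are at most $CN^{k}$ distinct terms. Each is integrable on the polyhedron, because $e^\lambda\le e^{CN}p$ and the exponentials appearing in the $\xi_i$ are bounded there.

An integrable exponential on a polyhedron of fixed dimension with boundedly many facets can be integrated in boundedly many operations. Indeed, integrate one coordinate at a time, splitting according to which affine bounds are active. At every stage, the integrand is a sum of boundedly many polynomials of bounded degree times exponentials of affine functions. This computes $\tilde Z(s)$ and proves the theorem.

For the corollary, each summary is an integral of the form (2), up to a known factor, or a ratio of two such integrals:

- for a marginal density, move $\vartheta_j=t$ into the input $s$;
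- for a probability, append the finite thresholds to $s$ and restrict $X_s$ to the event;
- for a moment, restrict to $g\ne0$ and append the factor $|g|^r$.

Taking $N=\lceil\log(4/\varepsilon)\rceil$ gives relative error at most $\varepsilon$ in each ratio. It also gives the total variation bound after normalising $\tilde w_s$. ∎

## E Proof of Corollary 4.2 (Exact Draws)

We first show how to sample from an integrable density proportional to $e^\lambda$, with $\lambda$ affine, on a full-dimensional closed polyhedron $P$ with boundedly many facets.

Integrability implies that $\lambda$ attains its maximum at some $u^*$, and that $P^*=\{u\in P:\lambda(u)\ge\lambda(u^*)-1\}$ is bounded. Take $u^*$ as the origin. As a basis, choose $k$ vertices of $P^*$ with the largest absolute determinant. In these coordinates $P^*$ contains the standard simplex, and by Cramer's rule it lies in $[-1,1]^k$. Linearity along rays then gives

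$$
e^{\lambda(u)-\lambda(u^*)}\le e^{1-|u|_\infty}\le e^{1-|u|_1/k},\qquad u\in P .
$$

Rejection from a product of double-exponential densities thus has acceptance probability bounded below in terms of $k$ alone.

Now let $\mathcal K_N=\mathcal K(C_1N)$, as in Appendix D, and let $\mathcal K_0$ be empty. These sets increase to cover all the charts. On each polyhedron at order $N$, the polynomial $Q$ is $CN$-Lipschitz in $\xi$. Dividing the range of each $\xi_i$ into $O(N)$ intervals gives at most $CN^C$ polyhedra on which $Q$ varies by at most one.

We therefore obtain a piecewise log-affine envelope $H_N$ on $\mathcal K_N\setminus\mathcal K_{N-1}$, with $p\le H_N\le e^4p$. Its mass $h_N$ is computed in $CN^C$ operations. By the choice of $C_1$, it satisfies $h_N\le e^{5-N}Z(s)$.

Theorem 3.4 at order one supplies $\bar Z=2\tilde Z(s)\in[Z(s),3Z(s)]$. One trial consists of three steps.

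1. Draw $N\ge1$ with probability $(e-1)e^{-N}$.
2. Continue with probability $h_N/(e^{5-N}\bar Z)$, and otherwise reject.
3. Draw $u$ from $H_N/h_N$, and accept with probability $p(u)/H_N(u)$.

The accepted point has subprobability density $(e-1)p/(e^5\bar Z)$. Its image in $\vartheta$ therefore has the required law, and the acceptance probability is at least $(e-1)/(3e^5)$. A trial costs at most $\sum_NCe^{-N}N^C$ operations on average. Repeating independent trials until one is accepted proves the corollary. ∎

## F Proof of Proposition 4.3 (Cost of Gaussian Mixtures)

Normalise the likelihood as $e^{-nF/2}$, where

$$
F=\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S)-\log|\boldsymbol\Sigma^{-1}\mathbf S|-3 .
$$

For $\mathbf S$ near $\mathbf S_0$, we have $F\ge c\min(1,\|\boldsymbol\Sigma-\mathbf S\|^2)$ everywhere, and $F\le C\|\boldsymbol\Sigma-\mathbf S\|^2$ for $\boldsymbol\Sigma$ near $\mathbf S_0$.

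On the set where $\boldsymbol\Sigma$ lies in a small fixed neighbourhood of $\mathbf S_0$, use the coordinates $\Psi$ and $v=(\Sigma_{11},\Sigma_{22},\Sigma_{33},\Sigma_{12},\Sigma_{13})$. Then

$$
\theta_1=\Sigma_{11}-\Psi,\qquad \theta_2=\Sigma_{22}-\Sigma_{12}^2/\Psi ,
$$

so $\Psi$ is confined to an interval close to $(1/2,2)$, and $\theta_3$ is close to 2. The Jacobian is $\Psi^{-2}$. The prior density is at most $C(\theta_1\theta_2)^{-1/2}$, whose integral over $\Psi$ is uniformly bounded. Integrating over $v$ bounds the normalising constant by $Cn^{-5/2}+e^{-cn}$.

Let $v_0$ be the value of $v$ at $\mathbf S_0$. If $\Psi\in[1,3/2]$ and $|v-v_0|_\infty\le n^{-1/2}$, then $\Sigma_{23}=\Sigma_{12}\Sigma_{13}/\Psi=O(n^{-1/2})$, so $nF\le C$. The posterior density in these coordinates is then at least $cn^{5/2}$. Put $t=\log\Psi$. For every measurable $I\subset[0,\log(3/2)]$, the event

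$$
T_I=\{t\in I,\ |\lambda_2-e^{-t}|\le n^{-1/2}\}
$$

therefore has posterior probability at least $c_1|I|$, for some $c_1>0$.

Consider a Gaussian law under which $t$ has standard deviation $\sigma$. Write $\lambda_2=\beta t+\epsilon$, with $\epsilon$ independent of $t$. On $[0,\log(3/2)]$, the function $e^{-t}-\beta t-\epsilon$ has second derivative at least $2/3$. The set where its modulus is at most $n^{-1/2}$ consequently has length at most $Cn^{-1/4}$. Hence the Gaussian probability of $T_I$ is at most $Cn^{-1/4}/\sigma$.

Fix $R>1$. A mixture component whose dominating Gaussian has $\sigma\ge R^2n^{-1/4}$ gives $T_I$ probability at most $2C/R^2$. For every other component, delete from $[0,\log(3/2)]$ the interval of radius $R^3n^{-1/4}$ about the Gaussian mean of $t$. Let $I$ be what remains. By Chebyshev's inequality, each of these components gives $T_I$ probability at most $2/R^2$.

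Choose $R$ so that both bounds are below $c_1/10$. If there are at most $cn^{1/4}$ components, with $c$ small enough, then $|I|\ge1/5$. The posterior and the mixture then differ on $T_I$ by at least $c_1/10$. ∎
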